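# Sharp value rates and limits of minimaxity for kernel SoS optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vacher, Muzellec, Bach, Vialard and Rudi proposed a kernel sum-of-squares (SoS) estimator of $H^\alpha$ transport maps in $\mathbb R^d$. Their bound is minimax for $\alpha$ above roughly $2.69d$. We study how far it can be improved, for integer $\alpha>d+2$, convex supports and deterministic tuning parameters $\lambda\le1\le\zeta$.

For the transport value, we show that the best worst-case rate of this estimator on the cube is exactly $n^{-\min(1/2,(2\alpha-d)/(4d))}$. The parametric rate is therefore reached if and only if $\alpha\ge3d/2$.

For the map and its inverse, we lower the smoothness that suffices for the minimax rate, up to logarithms, to roughly $2.12d$. We also show that the estimator misses this rate by a power of $n$, for infinitely many $n$, when $d\ge30$ and $\alpha\le3d/2-8$. This holds for every monotone tuning of polynomial size. Along the way we settle a question about the strong convexity of the semi-dual up to the boundary.

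**Key words.** optimal transport, sum of squares, kernel methods, lower bounds

**MSC codes.** 62G05, 49Q22

## 1. Introduction

Let $\mu,\nu$ be probability measures with densities on bounded open convex sets $X,Y\subset\mathbb R^d$, and let $T_0$ be the optimal map between them for the quadratic cost. Up to second moments, computing $W_2^2(\mu,\nu)$ amounts to computing
$$\mathrm{OT}=\int x\cdot T_0(x)\,d\mu=\inf\big\{\langle f,\mu\rangle+\langle g,\nu\rangle:\ f(x)+g(y)\ge x\cdot y\big\}.$$

The kernel SoS method replaces the inequality by an equality with a sum of squares, which it enforces only at the observations $z_l=(x_l,y_l)$, $l\le n$, drawn independently from $\mu\otimes\nu$. The estimator of [11, (2.10)] is the minimizer $\hat\theta=(\hat f,\hat g,\hat A)$ of
$$\underbrace{\frac1n\sum_l\big(f(x_l)+g(y_l)\big)}_{\mathcal E_n(\theta)}+\underbrace{\lambda\|\theta\|^2+\zeta\sum_l\big(f(x_l)+g(y_l)-x_l\cdot y_l-\gamma_A(z_l)\big)^2}_{\mathrm{Pen}(\theta)}.\tag{1.1}$$
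Here $A$ is a positive operator on $H^{\alpha-1}(X\times Y)$. With $k_z$ the reproducing kernel of that space,
$$\gamma_A(z)=\langle k_z,Ak_z\rangle,\qquad \|\theta\|^2=\|f\|_{H^{\alpha+1}}^2+\|g\|_{H^{\alpha+1}}^2+\|A\|_F^2.$$

Sampling the constraint contributes a term $n^{-(\alpha-1-d)/(2d)}$ to the known error bounds, and this term dominates unless $\alpha$ is large. Our question is:

*How much of this loss belongs to the analysis, and how much to the estimator?*

### 1.1. Related works

Hütter and Rigollet [4] showed that the minimax squared $L^2$ error for $\alpha$-smooth maps is $n^{-2\alpha/(2\alpha+d-2)}$, up to logarithms; see also [7].

Kernel SoS relaxations with sampled constraints were analysed in [10] and applied to transport in [12], with a trace penalty. In our notation, the bound of [12] for the value is $n^{-1/2}+n^{-(\alpha-1-d)/(2d)}$ up to logarithms. It is parametric for $\alpha\ge2d+1$.

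Maps were treated in [8] and then in [11], whose main bound has exponent
$$\min\Big(\frac{\alpha-1-d}{2d},\frac{2\alpha}{2\alpha+d-2}\Big)\cdot\min\Big(1,\frac{4\alpha}{2\alpha+3d}\Big).$$
The second factor comes from a stability estimate that excludes a boundary layer. The authors ask whether this exclusion is needed.

Subsequent work has improved the solver [6]. We know of no better rate for (1.1), and of no lower bound separating it from the minimax rate.

### 1.2. Contributions

Throughout, $d\ge2$, $\alpha\ge d+3$ is an integer, and $\lambda\in(0,1]$ and $\zeta\ge1$ are deterministic. The class $\mathcal P(L)$ of smooth problems is defined in Section 2.

The symbol $\widehat{\mathrm{OT}}$ stands for either $\mathcal E_n(\hat\theta)$ or the optimal value of (1.1). As in [11, Theorem 3.6], the map error is
$$\mathrm{err}^2=\|\nabla\hat f-T_0\|^2_{L^2(\mu)}+\|\nabla\hat g-T_0^{-1}\|_{L^2(\nu)}^2 .$$

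**Theorem 1.1 (exact rate for the value).** *Let $v_n=n^{-\min(1/2,(2\alpha-d)/(4d))}$.*

*(i) For $\lambda=v_n$ and any $\zeta\ge1$, we have $\sup_{\mathcal P(L)}\mathbb E|\widehat{\mathrm{OT}}-\mathrm{OT}|\lesssim v_n$.*

*(ii) If $X=Y=(0,1)^d$ and $L,n$ are large enough, then $\sup_{\mathcal P(L)}\mathbb E|\widehat{\mathrm{OT}}-\mathrm{OT}|\gtrsim v_n$, uniformly in $\lambda\le1\le\zeta$.*

**Theorem 1.2 (upper bound for maps).** *For $\zeta\ge n$ and a suitable $\lambda$, up to logarithmic factors,*
$$\sup_{\mathcal P(L)}\mathbb E\,\mathrm{err}^2\lesssim n^{-\min\left(\frac{2\alpha-d}{4d},\ \frac{2\alpha}{2\alpha+d-2}\right)}.$$

This is the minimax rate as soon as
$$\alpha\ge\alpha_+:=d+\tfrac12+\tfrac12\sqrt{5d^2+2d+1}.$$
For large $d$ we have $\alpha_+\approx2.12d$, against $2.69d$ in [11].

Call a tuning $(\lambda_n,\zeta_n)$ *regular* if $\log\lambda_n$ and $\log\zeta_n$ have total variation $O(\log n_0)$ on $[n_0,2n_0]$. Monotone sequences lying between two powers of $n$ are regular. This includes the tuning of [11].

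**Theorem 1.3 (lower bound for maps).** *Let $X=Y=(0,1)^d$, $d\ge30$ and $d+3\le\alpha\le3d/2$. Set*
$$\kappa=\frac{(2\alpha-d)(4\alpha-3d)}{d(10\alpha-7d)}.$$
*There are $c,L>0$ with the following properties.*

*(i) For a fixed $\mu=\nu$ with smooth positive density and all large $n$, with probability at least $0.9$, we have $\mathrm{err}^2>n^{-\kappa-5/d}$ simultaneously for all $\lambda\le cn^{-\kappa}$ and $\zeta\ge1$.*

*(ii) For every regular tuning and every large $n_0$, there is $n\in[n_0,2n_0]$ with $\sup_{\mathcal P(L)}\mathbb E\,\mathrm{err}^2\ge cn^{-\kappa-5/d}$.*

To compare with the minimax exponent, put $a=\alpha/d\in[1,3/2]$. Then
$$\frac{2\alpha}{2\alpha+d-2}-\kappa\ \ge\ \frac{2a}{2a+1}-\kappa=\frac{(3-2a)(8a^2-4a-1)}{(2a+1)(10a-7)}\ \ge\ \frac{3-2a}3.$$
The bound in (ii) thus exceeds the minimax rate by a factor of order at least $n^{(3d-2\alpha-15)/(3d)}$. The maps in its proof are bounded in $C^\alpha$, as in [4]. So for $d\ge30$ and $\alpha\le3d/2-8$, no regular tuning makes (1.1) minimax. We do not decide the remaining cases with $\alpha<\alpha_+$.

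### 1.3. Outline of the paper

Section 2 fixes the assumptions and tools. Section 3 proves the upper bounds. Section 4 constructs SoS certificates for potentials that violate the constraint, and deduces Theorem 1.1(ii). Section 5 shows that such violations must affect the gradients, which gives Theorem 1.3.

## 2. Preliminaries and background

### 2.1. Assumptions

We write
$$Z=X\times Y,\qquad m=\alpha-1,\qquad s=\alpha+1,\qquad h=n^{-1/(2d)},\qquad \tau=h^{m+1-d/2}=n^{-(2\alpha-d)/(4d)}.$$
The norms in (1.1) may be any fixed Hilbert norms equivalent to the usual Sobolev norms. Implied constants never depend on $n,\lambda,\zeta$, and $n$ is always taken large.

For $\theta=(f,g,A)$, put
$$F(x,y)=f(x)+g(y)-x\cdot y,\qquad \mathcal E(\theta)=\langle f,\mu\rangle+\langle g,\nu\rangle .$$
Let $\xi_l=F(z_l)-\gamma_A(z_l)$ be the residuals and $|\xi|$ their Euclidean norm.

The class $\mathcal P(L)$ consists of the pairs $(\mu,\nu)$ such that:

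- both densities are continuous, with values in $[1/L,L]$;
- there is $\theta_0=(f_0,g_0,A_0)$ with $\|\theta_0\|\le L$, where $f_0,g_0$ are optimal potentials and $F_0=\gamma_{A_0}$ on $Z$.

By [12, Theorem 5], such an $A_0$ exists whenever $f_0,g_0\in H^{\alpha+1}$.

Problem (1.1) is quadratic on a convex set. Hence, for every $\theta$,
$$(\mathcal E_n+\mathrm{Pen})(\theta)-(\mathcal E_n+\mathrm{Pen})(\hat\theta)\ge\lambda\|\theta-\hat\theta\|^2+\zeta|\xi(\theta)-\xi(\hat\theta)|^2.\tag{2.1}$$

### 2.2. Gram matrices and cells

The operator $\hat A$ has finite rank [11, Proposition 4.1], so we work with finite-rank operators $A=\sum_iW_i\otimes W_i$. Then $\gamma_A=|W|^2$ for the column vector $W=(W_i)$. Define the matrix-valued measure
$$\Gamma_B=\int_{B\cap Z}\sum_{|\beta|=m}\partial^\beta W\,\partial^\beta W^\top .$$
The Gram matrix $(\langle W_i,W_j\rangle)$ has Frobenius norm $\|A\|_F$ and dominates $c\,\Gamma_Z$. We use repeatedly that $\operatorname{tr}(MM')$ is monotone in each positive semidefinite argument. In particular,
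$$\sum_i\|\Gamma_{B_i}\|_F^2\lesssim\|A\|_F^2\quad\text{for sets $B_i$ of bounded overlap}.\tag{2.2}$$

For $z\in Z$ and $r\le1$, the convex set $B=B(z,r)\cap Z$ contains a ball of radius $cr$. Place in this ball a rescaled copy of a fixed unisolvent set for polynomials of degree at most $2m$. The *cells* of $B$ are the balls of radius $c'r$ around these points.

If $c'$ is small, then for any choice of *nodes* $z^j$, one in each cell, there are weights satisfying
$$\sum_j|\omega_j|\le C_Z,\qquad \sum_j\omega_j\pi(z^j)=\pi(z)\quad\text{whenever }\deg\pi\le2m.$$
This is the usual local polynomial reproduction [13].

## 3. Statistical rates

### 3.1. Average violation of the constraint

The bounds of [10, 11, 12] control the violation in the uniform norm, at order $h^{m-d}$. We gain a factor $h^{d/2}$ by averaging, and a further factor $h$ by completing a square.

**Lemma 3.1.** *Let $z^j$ be nodes of $B=B(z,r)\cap Z$, and let $\partial$ range over the first partial derivatives.*

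*(a) On $B$,*
$$\partial W\partial W^\top\preceq C\Big(r^{-2}\sum_jW(z^j)W(z^j)^\top+r^{2m-2-2d}\Gamma_B\Big).$$

*(b) If $\partial W\partial W^\top\preceq\Lambda$ on $B$ and $r^{2m-2-2d}\Gamma_B\preceq\Lambda$, then*
$$\sum_j\omega_j\gamma_A(z^j)\ge-Cr^{m+1-d}\operatorname{tr}(\Lambda\Gamma_B)^{1/2}.$$

*Proof.* Let $P$ be the averaged Taylor polynomial of $W$ of degree less than $m$, and let $R=W-P$. Apply the Bramble–Hilbert and Sobolev inequalities [1] to each linear combination of the $W_i$. Since $m>d+1$, this gives
$$RR^\top+r^2\,\partial R\,\partial R^\top\preceq Cr^{2m-2d}\Gamma_B\quad\text{on }B.$$
Part (a) follows because $r|\partial\pi|\lesssim\max_j|\pi(z^j)|$ on $B$ when $\deg\pi<m$.

For (b), write $|W|^2=|P|^2+2\langle W,R\rangle-|R|^2$ and set $\bar R=\sum_j\omega_jR(z^j)$. Then
$$\sum_j\omega_j|W(z^j)|^2=|P(z)+\bar R|^2-|\bar R|^2+2\langle R(z),\bar R\rangle-\sum_j\omega_j|R(z^j)|^2+2\sum_j\omega_j\langle W(z^j)-W(z),R(z^j)\rangle .$$
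The first term is nonnegative. The others are controlled by
$$|R|^4\lesssim r^{4m-4d}\operatorname{tr}(\Gamma_B^2)\le r^{2m+2-2d}\operatorname{tr}(\Lambda\Gamma_B)$$
and
$$\langle W(z^j)-W(z),R(z^j)\rangle^2\lesssim r^{2m+2-2d}\operatorname{tr}(\Lambda\Gamma_B).\qquad∎$$

**Proposition 3.2.** *Suppose the densities are bounded below, and write $F_-=\max(-F,0)$.*

*(a) For each fixed measurable $S:X\to Y$, there are random variables $\Xi,\Xi'$ with $\mathbb E\,\Xi^2\lesssim\tau^2$ and $\mathbb E\,\Xi'^2\lesssim n^{-1/2}$ such that, for all $\theta$,*
$$\int_XF_-(x,Sx)\,dx\le\Xi(1+\|\theta\|)+\Xi'|\xi|.$$

*(b) Let $r=h\log n$. With probability at least $1-n^{-3}$, for all $\theta$,*
$$\int_X\sup_yF_-\,dx+\int_Y\sup_xF_-\,dy\lesssim r^{\alpha-d/2}\|\theta\|+r^{d/2}|\xi|.$$

*Proof.* By Sobolev embedding, a multiple $\Lambda$ of the Gram matrix satisfies the hypotheses of Lemma 3.1(b) on every ball. The measures
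$$\sigma(B)=\operatorname{tr}(\Lambda\Gamma_B)+\|D^sF\|^2_{L^2(B)},\qquad\sigma'(B)=\sum_{z_l\in B}\xi_l^2$$
have total masses $O(\|\theta\|^2)$ and $|\xi|^2$.

Suppose every cell of $B=B(z,r)\cap Z$ contains a sample point, and take these points as nodes. Polynomial approximation of $F$ and Lemma 3.1 give
$$F_-(z)\lesssim r^{m+1-d}\sigma(B)^{1/2}+\sigma'(B)^{1/2}.$$
By Fubini, $\int_X\sigma(B(x,r)\times Y)\,dx\lesssim r^d\sigma(Z)$, and likewise for $\sigma'$.

At $r=h\log n$, a union bound over a grid shows that all cells of all balls are occupied with the stated probability. Cauchy–Schwarz then proves (b).

For (a) we let the radius vary, following an idea of Krieg and Sonnleitner [5]. Let $r(x)$ be the first of $h,2h,4h,\dots$ at which all cells around $(x,Sx)$ are occupied. If no radius up to $1$ works, take the next one and use $F_-\lesssim1+\|\theta\|$. The sets $X_r=\{r(x)=r\}$ satisfy $\mathbb E|X_{2^jh}|\lesssim\exp(-c4^{jd})$. Cauchy–Schwarz on each $X_r$ gives the inequality with
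$$\Xi=C\sum_rr^{m+1-d/2}|X_r|^{1/2},\qquad\Xi'=C\sum_rr^{d/2}|X_r|^{1/2}.$$
Minkowski's inequality bounds their second moments. ∎

*Proof of Theorem 1.1(i).* Take $S=T_0$ and set $\Omega=\Xi+\|\hat\mu-\mu\|_{(H^s)^*}+\|\hat\nu-\nu\|_{(H^s)^*}$. Then $\mathbb E\,\Omega^2\lesssim\tau^2+1/n$. The identity $\mathcal E(\theta)-\mathrm{OT}=\int F(x,T_0x)\,d\mu$ and comparison with $\theta_0$ give
$$\mathrm{OT}-C\Omega(1+\|\hat\theta\|)-C\Xi'|\xi|\ \le\ \mathcal E_n(\hat\theta)\ \le\ \mathrm{OT}+C(\Omega+\lambda)-\mathrm{Pen}(\hat\theta).\tag{3.1}$$
Young's inequality and $\zeta\ge1$ yield
$$|\widehat{\mathrm{OT}}-\mathrm{OT}|+\mathrm{Pen}(\hat\theta)\lesssim\lambda+\Omega^2/\lambda+\Xi'^2 .\tag{3.2}$$
Take expectations with $\lambda=\max(\tau,n^{-1/2})$. ∎

### 3.2. Strong convexity up to the boundary

Let $J_X(f)=\langle f,\mu\rangle+\int\sup_{x\in X}(x\cdot y-f(x))\,d\nu(y)$, and define $J_Y(g)$ symmetrically. The next result answers the question raised after [11, Proposition 3.3].

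**Proposition 3.3.** *Let $X$ be a bounded Lipschitz domain, let the density of $\mu$ lie in $[1/L,L]$, and let $T_0$ be Lipschitz. If $\nabla f$ is $M$-Lipschitz and bounded by $M$ on $X$, then*
$$\|\nabla f-T_0\|_{L^2(\mu)}^2\le C(1+M)\,(J_X(f)-\mathrm{OT}).$$
*The constant depends only on $X$, $L$ and the Lipschitz norm of $T_0$. The function $f$ need not be convex.*

*Proof.* We have $J_X(f)-\mathrm{OT}=\int I\,d\mu$, where
$$I(x)=\sup_{x'\in X}\big[f(x)-f(x')+(x'-x)\cdot T_0(x)\big]\ge0 .$$
Put $v=\nabla f-T_0$ and $\varrho=|v|/K$, with $K=C(1+M)$. For large $C$, the function $\varrho$ is 1-Lipschitz and at most $\operatorname{diam}X$. Moving from $x$ in the direction $-v(x)$, as in [11], gives
$$I(x)\ge\tfrac12|v(x)|\min\big(\varrho(x),\operatorname{dist}(x,\partial X)\big).$$

By Vitali's lemma, there are disjoint balls $B(c_i,\varrho(c_i)/10)$ whose fivefold dilates cover $\{v\ne0\}$. On each dilate, $|v|\asymp|v(c_i)|$.

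Since $X$ is Lipschitz, the $i$-th ball contains a ball in $X$ whose radius and distance to $\partial X$ are both $\gtrsim\varrho(c_i)$. On this smaller ball, $I\gtrsim|v(c_i)|^2/K$. Summing over $i$ proves the claim. ∎

Some regularity of $T_0$ is necessary. Let $\mu$ be uniform on $(0,1)$, $f=x^2/2$ and $T_0(x)=x+\mathbf 1_{x>1-\epsilon}$. The left side equals $\epsilon$, while $J_X(f)-\mathrm{OT}\le\epsilon^2/2$.

### 3.3. Proof of Theorem 1.2

Take $\lambda=\max\{(h\log n)^{\alpha-d/2},\,n^{-2\alpha/(2\alpha+d-2)}\}$. Let $\Upsilon$ be the sum of the dual norms of $\hat\mu-\mu$ and $\hat\nu-\nu$ with respect to $(\|u\|_{H^1}^2+\lambda\|u\|_{H^s}^2)^{1/2}$.

By extension to $\mathbb R^d$, a point evaluation has squared dual norm at most
$$C\int\frac{d\omega}{1+|\omega|^2+\lambda|\omega|^{2s}}\lesssim\lambda^{-(d-2)/(2\alpha)}\log n\le n\lambda\log n.$$
Hoeffding's inequality in Hilbert space [9] therefore gives $\mathbb E\Upsilon^6\lesssim(\lambda\log n)^3$.

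Put $R=1+\|\hat\theta\|$. Optimality and the Poincaré inequality give
$$\mathcal E(\hat\theta)-\mathrm{OT}+\mathrm{Pen}(\hat\theta)\le C\lambda+C\Upsilon(\mathrm{err}+\sqrt\lambda R).$$
On the event of Proposition 3.2(b), and since $\zeta\ge n$, both $J_X(\hat f)$ and $J_Y(\hat g)$ are at most $\mathcal E(\hat\theta)+C\lambda R+\zeta|\xi|^2$. Proposition 3.3 now yields
$$\mathrm{err}^2/R+\lambda R^2\lesssim\lambda R+\Upsilon\,\mathrm{err}+\Upsilon\sqrt\lambda R .$$

By Young's inequality, the right side can be replaced by $(\lambda+\Upsilon^2)R$. Hence $R\lesssim1+\Upsilon^2/\lambda$ and $\mathrm{err}^2\lesssim\lambda(1+\Upsilon^2/\lambda)^3$. Off the event, we use $\mathrm{err}\lesssim R\lesssim1/\lambda\le n$. Altogether, $\mathbb E\,\mathrm{err}^2\lesssim\lambda\log^3n$. ∎

## 4. Certificates for infeasible potentials

From now on $X=Y=(0,1)^d$ and $X_+=\{x\in X:x_1>1/2\}$. Put
$$q(x)=|x|^2/2,\qquad w(x,y)=(x-y)/\sqrt2,\qquad w_l=w(z_l).$$
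When $\mu=\nu$, an exact solution $\theta_{\rm id}$ is given by $f=g=q$ and $W=w$.

### 4.1. The construction

We first need interpolation at random points, some of which may be very close together.

**Lemma 4.1.** *For distinct $u_1,\dots,u_n\in\mathbb R^k$ and $\delta=n^{-1/k}$, put*
$$\Theta_l=\prod_{j\ne l,\ |u_j-u_l|<2\delta}\frac{C_1\delta}{|u_j-u_l|},$$
*with $C_1$ a large constant. Any scalar or vector values $v_l$ have a smooth interpolant $v$ with*
$$|D^iv(u)|\lesssim\delta^{-i}\max\{\Theta_l|v_l|:|u-u_l|<\delta\},\qquad i\le s.$$
*If the points are i.i.d., then $\mathbb E[\Theta_l^{k-1}\mid u_l]\le C$. This constant depends on the density only through its supremum on $B(u_l,2\delta)$.*

*Proof.* Take a smooth $\chi$ supported in the unit ball with $\chi(0)=1$, and set
$$v(u)=\sum_lv_l\,\chi\Big(\frac{u-u_l}\delta\Big)\prod_{j\ne l,\ |u_j-u_l|<2\delta}\frac{(u_j-u)\cdot(u_j-u_l)}{|u_j-u_l|^2}.$$
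After rescaling by $\delta$, each affine factor has $C^s$ norm $O(\delta/|u_j-u_l|)$. If the $l$-th product has $i_l$ factors, then at most $1+i_l\le2^{i_l}$ summands are nonzero at any point of $B(u_l,\delta)$. The constant $C_1$ absorbs these factors.

By independence, the conditional moment is at most
$$\exp\Big(Cn\int_{|u|<2\delta}(C_1\delta/|u|)^{k-1}du\Big)\le C.\qquad∎$$

**Proposition 4.2.** *Let $d\ge5$, and let $\mu=\nu$ have density at most $1$ on $\{x_1>1/4\}$. The following holds with probability at least $0.99$, with constants independent of $\mu$.*

*Let $t,b\in(0,1]$ and $\rho\in[h,1]$. Let $\varphi:X\to[0,1]$ be supported in $X_+$, with $|D^i\varphi|\lesssim b^{-i}$ for $i\le s$. Suppose that $\varphi(x_l)=0$ whenever $|w_l|^2\le8t$. Then some $\theta=(q-t\varphi,q,A)$ has all residuals zero and satisfies*
$$\|\theta\|^2\lesssim\rho^{4+3d-4m}+\rho^d(t/\tau)^4+b^{2d-4m}.\tag{4.1}$$

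*Proof.* **1) A square root on the sample.** Apply Lemma 4.1 to the $z_l$. Since $n\int_{|w|<h}|w|^{-4}\lesssim h^{-d-4}$, Markov's inequality gives, with probability $0.99$,
$$\sum_{x_l\in X_+,\ |w_l|<h}\Theta_l^4|w_l|^{-4}\lesssim h^{-d-4}.$$

Let $\eta=\max(h,\sqrt{8t})$. Let $\vartheta$ be a smooth cutoff equal to $0$ on $B(0,1/2)$ and to $1$ outside $B(0,1)$. Define
$$v^0=w\Big(\sqrt{1-t\varphi(x)\vartheta(w/\eta)/|w|^2}-1\Big).$$
The quantity under the root is at least $1/2$, so
$$|D^iv^0|\lesssim \frac t{|w|}\min(|w|,b)^{-i}\,\mathbf 1_{|w|\ge\eta/2}.$$

The identity $|w+v^0|^2=|w|^2-t\varphi$ holds at $z_l$, unless $x_l\in X_+$ and $\sqrt{8t}<|w_l|<h$. At each remaining point, a correction of size $O(t/|w_l|)$ restores it. Let $v^1$ interpolate these corrections, with value zero at the other sample points. By Lemma 4.1,
$$|D^iv^1|\lesssim h^{-i}\Psi,\qquad \operatorname{supp}\Psi\subset\{|w|\le2h\},\qquad\int\Psi^4\lesssim t^4h^{d-4}.$$
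Thus $V=w+v^0+v^1$ satisfies $|V(z_l)|^2=|w_l|^2-t\varphi(x_l)$ for every $l$.

**2) Localization.** To reduce the Frobenius norm, we split $|V|^2$ into squares with small supports, a device familiar from [2].

The function $\varrho=\min(b,\max(\rho,|w|))$ is 1-Lipschitz. By [3, §1.4], there are balls $B_j=B(c_j,\varrho(c_j)/2)$, each meeting boundedly many others, and smooth $\chi_j$ supported in them, such that $\sum_j\chi_j^2=1$ on $Z$ and $|D^i\chi_j|\lesssim\varrho^{-i}$.

Set $A=\sum_{i,j}(\chi_jV_i)\otimes(\chi_jV_i)$, so that $\gamma_A=|V|^2$. For the usual Sobolev product, each row of the Gram matrix has boundedly many nonzero entries. Consequently,
$$\|A\|_F^2\lesssim\sum_j\|\chi_jV\|_{H^m}^4\lesssim\sum_{k=1}^3\sum_j\Big(\int_{B_j\cap Z}G_k^2\Big)^2,$$
where Leibniz's rule allows us to take
$$G_1=b^{-m}(1+\Psi)+\max(\rho,|w|)^{1-m},\qquad G_2=t|w|^{-m-1}\mathbf 1_{|w|\ge h/2},\qquad G_3=h^{-m}\Psi.$$

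We bound the three contributions in turn.

- By Cauchy–Schwarz, $G_1$ contributes at most $C\int\varrho^{2d}G_1^4\lesssim b^{2d-4m}+\rho^{4+3d-4m}$.
- We have $\int_ZG_2^2\lesssim(t/\tau)^2$. On a single ball the integral is $\lesssim\rho^d(t/\tau)^2$. Indeed, if $\varrho(c_j)\le\rho$, then $x$ ranges over a set of volume $O(\rho^d)$. Otherwise $|w|\gtrsim\varrho(c_j)$ on $B_j$, and the integral is $\lesssim t^2\rho^{2d-2m-2}\le\rho^d(t/\tau)^2$. So $G_2$ contributes $O(\rho^d(t/\tau)^4)$.
- Each ball meets $\operatorname{supp}\Psi$ in volume $O(\rho^dh^d)$. So $G_3$ contributes at most $C\rho^dh^{d-4m}\int\Psi^4\lesssim\rho^d(t/\tau)^4$.

Finally, $\|q-t\varphi\|_{H^s}^2\lesssim b^{-2s}\le b^{2d-4m}$, because $m\ge d+2$. ∎

### 4.2. A family of maps

Fix a nonzero smooth 1-periodic function $\psi$ that vanishes near the integers. For $k\in\mathbb N$, let
$$T_{\beta,k}(x)=x+\beta\,\psi^{(\alpha)}(kx_1)\,e_1.$$
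If $\beta k^\alpha$ is bounded and $\beta k$ is small, this is a diffeomorphism of the cube and the gradient of a strongly convex function. The map and its inverse are bounded in $C^\alpha$.

Let $T_1$ be its first component and put $x'=T_1^{-1}(y_1)$. Then
$$F_0=(x_1-x')^2\int_0^1(1-u)\,T_1'\big(x'+u(x_1-x')\big)\,du+\tfrac12\sum_{i\ge2}(x_i-y_i)^2 .$$
This is a sum of $d$ squares of functions bounded in $C^m$. All the pairs used below therefore lie in $\mathcal P(L)$ for a fixed $L$.

### 4.3. Proof of Theorem 1.1(ii)

The bound $n^{-1/2}$ holds for any estimator. It follows from Le Cam's two-point method with $\mu=\nu$ of density $1$ or $1+n^{-1/2}(x_1-\frac12)$.

Assume then that $\alpha<3d/2$. This forces $d\ge7$ and $n^{-1/2}\ll\tau\ll h^6$.

**Small $\lambda$.** Let $\mu=\nu$ be uniform. With probability tending to one, $|w_l|\ge h^3$ for all $l$. Apply Proposition 4.2 with a fixed bump $\varphi$, $t=\tau$ and $\rho=b=1$. It gives
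$$\widehat{\mathrm{OT}}\le\mathcal E_n(\theta_{\rm id})-\tau\langle\varphi,\hat\mu\rangle+C\lambda.$$
If $\lambda\le c\tau$ with $c$ small, the right side is at most $\mathrm{OT}-c'\tau$ with probability $0.9$.

**Large $\lambda$.** Suppose $\lambda>c\tau$. For a large constant $K$, put
$$\sigma=\tau+n^{-1/4}\sqrt\lambda\lesssim\lambda,\qquad\beta^2=K\sigma,\qquad k=\lceil(K/\beta)^{1/\alpha}\rceil.$$
Let $\nu$ be uniform and let $\mu$ have density $1+\beta k\psi^{(s)}(kx_1)$, so that $T_0=T_{\beta,k}$. Integrating by parts $s$ times gives $\|\mu-\nu\|_{(H^s)^*}\lesssim\beta k^{-\alpha}\le\sigma$. Moreover,
$$\mathcal E(\theta)-\mathcal E(\theta_{\rm id})=\tfrac12\int F(x,x)\,d(\mu+\nu)+\tfrac12\langle f-g,\mu-\nu\rangle .$$

Use Proposition 3.2(a) with $S=\mathrm{id}$, and compare $\hat\theta$ with $\theta_{\rm id}$. This gives (3.1) and (3.2) with $\mathcal E(\theta_{\rm id})$ in place of $\mathrm{OT}$ and $\Omega+\sigma$ in place of $\Omega$. The constants do not depend on $K$.

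With probability $0.9$, we have $\Omega\lesssim\tau$ and $\Xi'\lesssim n^{-1/4}$. On this event $\mathrm{Pen}(\hat\theta)\lesssim\lambda$, and therefore $\widehat{\mathrm{OT}}\ge\mathcal E(\theta_{\rm id})-C\sigma$. On the other hand,
$$\mathcal E(\theta_{\rm id})-\mathrm{OT}=\tfrac12\int|T_0x-x|^2d\mu\gtrsim K\sigma.$$
For $K$ large, the error is at least $\sigma\ge\tau$. ∎

## 5. Lower bound for transport maps

A constant violation of the constraint leaves the gradients unchanged, so Section 4 does not yet bound the map error. We show that a constant violation cannot be optimal when the density has a high peak. This handles small $\lambda$. We then compare nested samples to show that a larger $\lambda$ oversmooths.

Assume the hypotheses of Theorem 1.3, and put $a=\alpha/d$, $t_*=n^{-\kappa/2}$ and $\varepsilon=h^5t_*$. Direct computation gives
$$\frac{2a-1}3\le\kappa\le\frac a2,\qquad\text{hence}\qquad n^{-3/8}\le t_*\le h^{10(2a-1)}.\tag{5.1}$$
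With $\rho_*=\tau^{2/(10\alpha-7d)}\in[h,1]$, we also have
$$t_*/\tau=\rho_*^{d/2-\alpha}\to\infty,\qquad\rho_*^{4+3d-4m}\le\rho_*^d(t_*/\tau)^4=1/t_*.\tag{5.2}$$

Let $p$ be a large constant. Choose a smooth density for $\mu=\nu$ that is at least $1/2$ everywhere, equals $1/2$ on $\{x_1\ge1/4\}$, and is at least $p/4$ on a cube $Q_0$ of volume $1/p$. Define the gain
$$\Delta=\mathcal E_n(\theta_{\rm id})-(\mathcal E_n+\mathrm{Pen})(\hat\theta).$$

### 5.1. Accurate maps allow only a small gain

**Proposition 5.1.** *If $p$ is large enough, then for large $n$, with probability at least $0.9$, the following hold for all $\lambda\le1\le\zeta$.*

*(a) If $\mathrm{err}\le\varepsilon$, then $\Delta\le t_*+\lambda/t_*$.*

*(b) If $\lambda\le ct_*^2$, then $\Delta\ge3t_*$. Here $c\le1$ is a positive constant.*

Together, (a) and (b) prove Theorem 1.3(i).

*Proof.* Constants may depend on $p$ unless we say otherwise. Call $\{|w|\le\eta\}$ the $\eta$-tube and put $M_\eta=n\eta^d$, for $\eta\le\sqrt d$. We work on the intersection of four events.

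- **(E1)** The conclusion of Proposition 4.2 holds, and $|w_l|\ge h^3$ for all $l$.
- **(E2)** The numbers $\Theta_l$ of Lemma 4.1, for $(x_l)$ and for $(y_l)$, are at most $h^{-3}$.
- **(E3)** Each $\eta$-tube contains $O(\log n+M_\eta)$ sample points, and $\gtrsim M_\eta$ of them if $M_\eta\ge\log^2n$. For each dyadic cube $Q$ with $|Q|\ge n^{-3}$, at most $O(\log n+M_\eta|Q|)$ of these points have $x_l\in Q$ or $y_l\in Q$. If $Q\subset X_+$ and $n|Q|\ge\log^2n$, the concentric cube of half the side contains at least $2^{-d-2}n|Q|$ of all the $x_l$.
- **(E4)** Let $r_0=C_2hp^{-1/d}$. There is a set of $x\in Q_0$, of measure at least $2^{-d-1}/p$, for which every cell of $B((x,x),r)$ contains at least half its expected number of points, at every radius $r=2^jr_0\le p^{-1/d}/4$, $j\ge0$.

Event (E1) has probability at least $0.99-o(1)$. Event (E2) fails with probability $O(nh^{3(d-1)})=o(1)$. Event (E3) fails with probability $o(1)$, by Chernoff's inequality and a union bound over dyadic $\eta$ and $Q$.

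For (E4), take $x$ in the concentric half of $Q_0$. The probability that it fails the condition is at most $C\sum_j\exp(-cC_2^{2d}4^{jd})$. By Markov's inequality, (E4) has probability $0.99$ for some $C_2$ independent of $p$.

We prove (a) by contradiction. Suppose that $\mathrm{err}\le\varepsilon$ and $\Delta>t_*+\lambda/t_*$.

**1) The violation is almost constant.** Write
$$\hat f=q-t_1+u,\qquad\hat g=q-t_2+u',$$
where $u,u'$ have Lebesgue mean zero. By Poincaré, $\|u\|_2+\|u'\|_2\lesssim\varepsilon$. Put
$$t=t_1+t_2,\qquad U=\|u\|_{H^s}+\|u'\|_{H^s},\qquad e_l=|u(x_l)|+|u'(y_l)|,\qquad\bar e^2=\frac1n\sum_le_l^2.$$

On a grid of side $r$, the Sobolev inequality gives
$$\sum_Q\sup_Qu^2\lesssim r^{-d}\big(\|u\|_2^2+r^{2s}\|u\|_{H^s}^2\big).\tag{5.3}$$
Take $r^{-d}\asymp M_\eta G$, where $M_\eta\ge1$ and $1\le G\le n$. By (E3),
$$\frac1{M_\eta}\sum_{|w_l|\le\eta}e_l^2\lesssim G\log n\,\big(\varepsilon^2+(M_\eta G)^{-2s/d}U^2\big).\tag{5.4}$$

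The pair $(\hat f,\hat g)$ has least norm among all pairs with the same sums $f(x_l)+g(y_l)$. Compare it with the pair built from $q-t$, $q$ and the interpolants of $u,u'$ given by Lemma 4.1. By (E2),
$$U\lesssim1+|t|+h^{-3}n^{s/d}\bar e.$$
Insert this in (5.4), with $\eta=\sqrt d$ and $G=h^{-7}$. Since $s>d$,
$$\bar e^2\lesssim\log n\,\big(h^3t_*^2+h^7n^{-2}(1+t^2)+h\bar e^2\big),$$
and so $\bar e\le h(t_*+|t|)$.

By definition, $\Delta+\mathrm{Pen}(\hat\theta)\le t+\bar e$. Our assumption on $\Delta$ therefore gives
$$t\ge t_*/2,\quad\Delta+\mathrm{Pen}(\hat\theta)\le2t,\quad\lambda\le2tt_*,\quad U^2\lesssim t/\lambda,\quad|\xi|^2\le2t,\quad\bar e\lesssim ht.\tag{5.5}$$

Call $z_l$ *exceptional* if $e_l+|\xi_l|>t/(4C_Z)$. Every other point satisfies
$$\big|\gamma_{\hat A}(z_l)-(|w_l|^2-t)\big|\le t/(4C_Z).\tag{5.6}$$
Since $\gamma_{\hat A}\ge0$ and $C_Z\ge1$, all points with $|w_l|^2\le t/2$ are exceptional. By (5.5), there are $O(nh^2+1/t)=O(nh^2)$ exceptional points. Hence (E3) gives
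$$M:=nt^{d/2}\lesssim nh^2.$$
In particular, $t\to0$.

**2) Avoiding the points closest to the diagonal.** Put $K=2^{d+6}$. Choose a dyadic $b$ with $b^{-d}\asymp\log n+M$, such that $b^{-d}$ is at least four times the number of $l$ with $|w_l|^2\le8Kt$.

At least half of the dyadic cubes of side $b$ in $X_+$ contain none of these $x_l$. Put a bump in each such cube, equal to $1$ on its concentric half, and let $\varphi$ be their sum. Since $nb^d\gtrsim h^{-2}$, (E3) gives $\langle\varphi,\hat\mu\rangle\ge2^{-d-4}=4/K$.

We claim that
$$\lambda b^{2d-4m}=o(t).\tag{5.7}$$

If $M\le h^{-5}$, then $b^{2d-4m}=o(h^{-10(2a-1)})=o(1/t_*)$ by (5.1). The claim follows from $\lambda\le2tt_*$.

If $M>h^{-5}$, then $t>h^4$. The $\sqrt{t/2}$-tube contains $\gtrsim M$ points, all exceptional, while $|\xi|^2=o(Mt^2)$. So the left side of (5.4) for this tube is $\gtrsim t^2$.

Choose $G=n^\kappa$. Then $G\varepsilon^2\log n=h^{10}\log n=o(t^2)$, and (5.4) and (5.5) give
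$$\lambda\lesssim t^{-1}M^{-2a}G^{1-2a}\log n.$$
As $b^{2d-4m}\lesssim M^{4a-2}$ and $M\le n$,
$$\lambda b^{2d-4m}/t\lesssim h^{-8}n^{2a-2-\kappa(2a-1)}\log n\le h^{-8}n^{-1/4}\log n\to0 .$$
Here we used (5.1) and $(2a-1)^2/3\ge2a-2+\frac14$. This proves (5.7).

**3) A constant violation is expensive on $Q_0$.** If $t\le h^2$, define $\rho$ by $t/\tau=\rho^{1+d/2-m}$. Otherwise put $\rho=h$. In both cases $h\le\rho\to0$ and
$$N_t^2:=\rho^d(t/\tau)^4\ge\rho^{4+3d-4m}.$$
We claim that, with $C$ independent of $p$,
$$\lambda N_t^2\le Cp^{-6/d}t+o(t).\tag{5.8}$$

Suppose first that $\lambda t\le h^{2s-1}$. The definition of $\rho$ gives $\rho^dt^2\le h^d$. Therefore
$$\lambda N_t^2/t\le h^{2s-1+d}\tau^{-4}=h^{3d-2\alpha+1}\le h,$$
which proves (5.8) in this case.

Suppose now that $\lambda t>h^{2s-1}$. Use (5.4) with $G=1$ and $\eta\gtrsim h$. Its right side is $o(t^2)$. Also $|\xi|^2=o(M_\eta t^2)$, since $\sqrt n\,t_*\to\infty$. So the $\eta$-tube contains only $o(M_\eta)$ exceptional points. By (E3), this forces $t\le h^2$.

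Let $r_1=2^jr_0\in[\rho,2\rho)$. For large $p$ we have $r_0\le r_1/2$. For $r\in\{r_0,r_1\}$, the number of exceptional points in $B((x,x),r)$ has integral $o(nr^{2d})$ with respect to $x$. By (E4) and Markov's inequality, there is a set $Q'$ of measure at least $2^{-d-2}/p$ such that, for $x\in Q'$, both balls admit non-exceptional sample points as nodes. In the rest of this step, all constants are independent of $p$.

Take a maximal $r_1/4$-separated family $(c_i)$ in $Q'$. Put $B_i=B((c_i,c_i),r_1)$ and $N_i=\|\Gamma_{B_i}\|_F$, with $W$ and $\Gamma$ attached to $\hat A$. At the nodes of $B_i$, (5.6) gives $|W|^2\le r_1^2$. The matrix $\Lambda_i$ on the right side of Lemma 3.1(a) therefore satisfies
$$\operatorname{tr}(\Lambda_i\Gamma_{B_i})\lesssim N_i+\rho^{2m-2-2d}N_i^2 .$$

Each $x\in Q'$ is within $r_1/4$ of some $c_i$, and then $B_x:=B((x,x),r_0)\subset B_i$. The polynomial $|w|^2$ vanishes at $(x,x)$. So, by (5.6), the nodes of $B_x$ satisfy $\sum_j\omega_j\gamma_{\hat A}(z^j)\le-t/2$. Lemma 3.1(b) gives
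$$t^2\lesssim r_0^{2m+2-2d}\operatorname{tr}(\Lambda_i\Gamma_{B_x}).$$

Integrate over the points $x$ assigned to $c_i$, using $\int\Gamma_{B_x}dx\preceq Cr_0^d\Gamma_{B_i}$. Then sum over the $O(\rho^{-d})$ indices $i$. With $N=\|\hat A\|_F$, (2.2) yields
$$t^2/p\lesssim r_0^{2m+2-d}\big(\rho^{-d/2}N+\rho^{2m-2-2d}N^2\big).$$
We have
$$r_0^{2m+2-d}\asymp\tau^2p^{-(2m+2-d)/d},\qquad \rho^{-d/2}N_t=\rho^{2m-2-2d}N_t^2=(t/\tau)^2.$$
It follows that
$$p^{6/d}\le p^{(2m+2-2d)/d}\lesssim N/N_t+(N/N_t)^2.$$
For large $p$, this gives $N_t^2\lesssim p^{-6/d}N^2$. Since $\lambda N^2\le2t$, (5.8) follows.

**4) A better competitor.** Apply Proposition 4.2 at level $Kt$, with the $\varphi$, $b$ and $\rho$ above. The resulting triple lowers $\mathcal E_n$ by at least $4t$ relative to $\theta_{\rm id}$. By (5.7) and (5.8), its penalty is at most $Cp^{-6/d}t+o(t)$, with $C$ independent of $p$.

Fix $p$ large, and then take $n$ large. We obtain $\Delta\ge3t$, which contradicts (5.5). This proves (a).

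For (b), note that no point has $|w_l|^2\le8Kt_*$, by (E1) and (5.1). Apply Proposition 4.2 at level $Kt_*$ with $\rho=\rho_*$, and with $\varphi$ built as in step 2 for $b=1/2$. By (5.2), $\Delta\ge4t_*-C\lambda/t_*$. ∎

### 5.2. Proof of Theorem 1.3(ii)

Suppose that $\sup_{\mathcal P(L)}\mathbb E\,\mathrm{err}^2\le\varepsilon^2/100$ for all $n\in[n_0,2n_0]$. By part (i), $\lambda_n>ct_*^2$ for all these $n$. The quantities $h,t_*,\varepsilon$ vary by bounded factors on this interval, and we now evaluate them at $n_0$.

Put
$$k=\lceil(h^3t_*)^{-1/\alpha}\rceil\lesssim h^{-1},\qquad\beta=k^{-\alpha}\asymp h^3t_*,\qquad\delta=ht_*,\qquad j=\lceil8\delta n_0\rceil.$$
Let $\nu'=(T_{\beta,k})_\#\mu$. Its density ratio to $\mu$ is $1+O(\beta k)=1+o(\delta)$.

**1) Nested samples.** For each block $[n-j,n+j]\subset[n_0,2n_0]$, we couple three i.i.d. samples:
$$S_-\sim(\mu\otimes\mu)^{n-j},\qquad S'\sim(\mu\otimes\nu')^n,\qquad S_+\sim(\mu\otimes\mu)^{n+j}.$$
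We arrange that $S_-\subset S'\subset S_+$, except with probability $O(e^{-c\delta n_0})$.

To do so, write the law of a point of the larger of two consecutive samples as $(1-\delta)P+\delta P'$. Here $P$ is the law of a point of the smaller sample, and $P'\le2P$. Label each point by its mixture component, and keep the required number of points labelled $P$. If there are too few, draw the smaller sample afresh. Finally, glue the two couplings along $S'$.

Each sample is processed with the tuning for its own size. Define $\Delta$ for each as before, and put
$$D=\Delta+2\lambda\|\theta_{\rm id}\|^2+t_*.$$
By (2.1), we have $D\ge t_*+\lambda\|\theta_{\rm id}\|^2$ and $\mathrm{Pen}(\hat\theta)\le2D$. Also $D\lesssim1/\lambda$, so $|\log D|\lesssim\log n_0$.

**2) Comparing optimal values.** Let $S_1\subset S_2$ be either of the two inclusions. Let $v$ be the total variation of $(\log\lambda,\log\zeta)$ on the block. Let $\ell$ be the absolute difference between the averages of $(\hat f_2-q)(x)+(\hat g_2-q)(y)$ over $S_1$ and over $S_2$.

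Evaluate the first objective at $\hat\theta_2$. Removing residuals lowers the penalty. When $v$ is below a small constant $v_0$, changing the tuning costs $O(vD_2)$. In that case (2.1) gives
$$e^{-Cv}D_2\le D_1+\ell-\mathbf 1_{v\le v_0}\,\lambda_1\|\hat f_1-\hat f_2\|_{H^s}^2.\tag{5.9}$$

The same argument with a fixed sample shows that $\log D$ is Lipschitz in $(\log\lambda,\log\zeta)$. So (5.9) also holds for $v>v_0$: first change the sample, then change the tuning.

Next we bound $\ell$. It equals $j/|S_2|$ times the absolute difference of the averages over $S_1$ and $S_2\setminus S_1$. Constants cancel, so we may replace $\hat f_2-q$ and $\hat g_2-q$ by their mean-zero versions $u,u'$.

Given the labels, each of these two sets consists of at least $j$ independent points with bounded densities. Outside an event of probability $n_0^{-10}$, every cube of a grid of cell volume $\asymp1/j$ contains a fraction $O(\log n_0/j)$ of their $x$-coordinates, and likewise of their $y$-coordinates. By (5.3) and Poincaré,
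$$\ell\lesssim\delta\log n_0\,\big(\beta+\mathrm{err}_2+j^{-s/d}(1+\|\hat\theta_2\|)\big).$$

By (3.2), together with $\lambda\gtrsim t_*^2$ and $n_0^{-1/2}\le\tau\le t_*$, we have $\mathbb E\|\hat\theta_2\|\lesssim1/t_*$. By (5.1) and $d\ge30$,
$$j^{-s/d}\lesssim h^{-3/2}n_0^{-5a/8}\le h^3n_0^{-a/2}\lesssim\beta t_*.$$
Let $\mathcal G$ be the event on which both inclusions and all these counting bounds hold. Then
$$\mathbb E[\ell\,\mathbf 1_{\mathcal G}]\lesssim\delta\beta\log n_0=o(\delta t_*).$$

**3) Choosing a block.** Let $y(n)=\mathbb E\log D$ for a sample of size $n$ from $\mu\otimes\mu$. Chain (5.9) along the two inclusions, divide by $D_-$, and use $\log(1+x)\le x$. The complement of $\mathcal G$ contributes $o(\delta)$ to the expectations. We obtain
$$0\le\mathbf 1_{v\le v_0}\,\mathbb E\Big[\frac{\lambda_-\|\hat f_--\hat f'\|^2_{H^s}}{D_-}\mathbf 1_{\mathcal G}\Big]+v\le y(n-j)-y(n+j)+Cv+\delta.$$

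Sum this over $\asymp1/\delta$ consecutive blocks. The terms in $y$ telescope and the tuning is regular, so the total is $O(\log n_0)$. Hence some block has $v\le v_0$ and
$$\mathbb E\Big[\frac{\lambda_-\|\hat f_--\hat f'\|^2_{H^s}}{D_-}\mathbf 1_{\mathcal G}\Big]\lesssim\delta\log n_0=o(t_*).\tag{5.10}$$

**4) The two estimates must differ.** By Markov's inequality, with probability at least $1/2$ the following all hold:

- the event $\mathcal G$ occurs;
- the event of Proposition 5.1 occurs for $S_-$;
- the errors for $S_-$ and $S'$ are at most their respective values of $\varepsilon$.

On this event, Proposition 5.1(a) gives $D_-\lesssim t_*+\lambda_-/t_*\lesssim\lambda_-/t_*$. Moreover, since $\varepsilon=o(\beta)$,
$$\beta\lesssim\int_X\partial_1(\hat f'-\hat f_-)\,\psi^{(\alpha)}(kx_1)\,dx\lesssim k^{-\alpha}\|\hat f'-\hat f_-\|_{H^s}.$$
The second inequality follows by integrating by parts $\alpha$ times. As $\beta=k^{-\alpha}$, we get $\|\hat f'-\hat f_-\|_{H^s}\gtrsim1$.

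The left side of (5.10) is therefore $\gtrsim t_*$, a contradiction. ∎
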